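# What does the fixed point learn? Topology and overfitting in decentralized learning

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant learning rate, decentralized gradient descent converges to a fixed point at which the workers disagree. Optimization theory bounds this disagreement as an error. We ask how well the fixed point predicts on new data, in particular when no worker could solve the task alone. For Gaussian linear regression with $m$ samples per worker in dimension $d$, we determine each worker's test loss and the convergence rate to leading order. The result is non-asymptotic, covers irregular graphs, and allows $m=1$. At large learning rates, on graphs of spectral dimension $d_s<2$, the test loss tends to $2/d_s$ times the Bayes loss. For $d_s\ge2$, it tends to the Bayes loss. We also prove that the ring is asymptotically the worst symmetric topology: on vertex-transitive graphs with edge weights bounded below, if $1\ll d/m\ll n$, no learning rate yields more than $2+o(1)$ times the Bayes loss.

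## 1 Introduction

Vogels, Hendrikx and Jaggi (2023) explain the benefit of sparse averaging through an *effective number of neighbors*. They derive it from a quadratic toy problem in which every worker draws a fresh sample at every step. For heterogeneous objectives, they show that the iterates approach a fixed point $x^\star_\eta$ that depends on the learning rate $\eta$, and they bound its distance to the global minimizer. We connect these two parts of their work by asking: *if the workers in the toy problem keep their samples, how good a model is $x^\star_\eta$?*

*Small local datasets.* Suppose that each of $n$ workers holds $m\ll d$ noisy examples. No local objective is strongly convex, and every worker can fit its own labels perfectly. With a large learning rate on a ring, it nearly does so. Only gossip regularizes the model, so the topology decides whether this overfitting is harmful.

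*Neighborhoods.* In the analysis of Vogels et al., the size of a neighborhood is a parameter to be tuned. Here the problem selects it. At large learning rates, each worker's neighborhood grows until its effective neighbors jointly hold $d$ samples. For ordinary least squares this is the worst sample size, at which the test loss blows up. Gossip weights the neighbors unevenly, and the shape of these weights determines how much of the blow-up remains.

- We give formulas for each worker's test loss and for the convergence rate on any connected graph, with explicit error bounds (Theorem 6).
- We prove that the test loss on vertex-transitive graphs is asymptotically at most twice the Bayes loss, and that the ring attains this factor (Theorem 3 and Corollary 7).
- We show that spectral dimension two is the threshold for harmless overfitting, and that the factor below the threshold is $2/d_s$ (Corollary 7).

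## 2 Related work

**The fixed point of decentralized SGD.** The fixed point minimizes the training loss plus a Laplacian penalty (Yuan et al., 2016). Vogels et al. (2023) bound its bias and Versini et al. (2026) study it for small learning rates, both with strongly convex local objectives. Takezawa et al. (2026) obtain optimization rates that use the whole spectrum of the gossip matrix. Richards and Rebeschini (2019) recover centralized statistical rates when local datasets are large enough.

**Graph-regularized regression.** The closest work is by Schnoor et al. (2026). They derive deterministic approximations of the node-wise test error of Laplacian-penalized least-squares classification, with local sample sizes proportional to the dimension. In symmetric cases, their answer depends on one effective aspect ratio, the counterpart of our $\nu$. Ashton and Sollich (2012) obtained related self-consistent equations as approximations for multi-task Gaussian processes. We therefore do not claim the form of the loss formula for a fixed graph and fixed $d/m$. We add a guarantee that is uniform in the graph, the learning rate and $m$, together with the convergence rate and the two laws above.

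**Benign and tempered overfitting.** Interpolating noisy labels can be harmless (Bartlett et al., 2020). For kernel eigenvalues that decay as $k^{-a}$, Mallinar et al. (2022) predict a test loss of $a$ times the Bayes loss, and Cheng and Montanari (2024) prove results of this kind for i.i.d. features. Our factor $2/d_s$ agrees with this prediction if the inverse Laplacian is read as a kernel. In that reading, however, our samples are not identically distributed, since each belongs to one worker.

**Tools.** We use the comparison between Gaussian matrices and free operators of Bandeira et al. (2023, 2024), and an edge formula of Parmaksiz and van Handel (2025). Our computation on Fock space follows the approach of Lehner (1999). Free models of a Laplacian with a random potential appear in Neu and Speicher (1995). Theorem 3 combines the Green metric (Blachère and Brofferio, 2007) with the atoms of Watkins and Mader (see Godsil and Royle, 2001). Using atoms to bound sumsets is Hamidoune's idea, and Lemma 4 is a discrete relative of Kemperman's inequality for connected groups.

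## 3 Measuring collaboration with finite datasets

### 3.1 A toy problem: random quadratics with fixed samples

Let $W\in\mathbb R^{n\times n}$ be a symmetric, nonnegative, doubly stochastic gossip matrix on a connected graph, and let $L=I-W$. Worker $i$ holds

$$a_{ik}\sim\mathcal N(0,I_d),\qquad b_{ik}=a_{ik}^\top\theta+\xi_{ik},\qquad k=1,\dots,m.$$

All features and noises are independent, and the $\xi_{ik}$ have mean zero and variance $\sigma^2>0$. We write

$$\alpha=d/m$$

and assume throughout that $\alpha<n$. With $f_i(x)=\frac1{2m}\sum_k(a_{ik}^\top x-b_{ik})^2$, the workers run

$$x_i\leftarrow\sum_jW_{ij}x_j-\eta\nabla f_i(x_i).\tag{1}$$

If they instead sample mini-batches from their datasets, (1) describes the mean iterate.

Let $A\in\mathbb R^{nd\times nm}$ have columns $e_i\otimes a_{ik}/\sqrt m$. We omit Kronecker products with $I_d$ or $I_m$. The matrix $Q=L+\eta AA^\top$ is almost surely positive definite, and the fixed point of (1) is

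$$x^\star_\eta=\mathbf 1\otimes\theta+\eta Q^{-1}A\xi/\sqrt m.\tag{2}$$

We study two functions of the features:

$$R_i=1+\sigma^{-2}\,\mathbb E_\xi\|x^\star_{\eta,i}-\theta\|^2,\qquad r=\lambda_{\min}(Q).$$

The first is worker $i$'s squared loss on a new example, divided by the Bayes loss $\sigma^2$. The second is the convergence rate: each step multiplies $x-x^\star_\eta$ by $I-Q$, which has norm $1-r$ when $Q\preceq I$.

For example, let $W\succeq I/2$ and $m\le d$. With probability at least $1-ne^{-d/2}$, all local Hessians have norm at most $9\alpha$, and then $Q\preceq I$ for every $\eta\le1/(18\alpha)$. Our results on $R_i$ and $r$ hold for all $\eta>0$.

### 3.2 Self-consistent neighborhoods

**Definition 1.** For $s\in(0,\infty)^n$, let $S=\operatorname{diag}(s)$, $G=(L+S)^{-1}$ and $M=GS$. We call $M$ the *self-consistent neighborhood matrix* if

$$\alpha M_{ii}=1-s_i/\eta\qquad\text{for all }i.\tag{3}$$

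Its *overlap* is $\nu=\alpha\max_i(M^2)_{ii}$.

The matrix $M$ is nonnegative, and its rows sum to one because $(L+S)\mathbf 1=s$. Following Vogels et al., we read $1/M_{ii}$ as worker $i$'s effective number of neighbors. When $s_i\ll\eta$, Equation (3) makes this number close to $d/m$, even on an irregular graph.

**Proposition 2.** *Equation (3) has exactly one solution, and $\nu<1$.*

*Proof.* With $s_i=e^{y_i}$, the solutions are the critical points of

$$\Psi(y)=\sum_i(y_i-e^{y_i}/\eta)-\alpha\log\det(L+S).$$

The determinant is a polynomial in $s$ whose coefficients are principal minors of $L$. They are nonnegative, and the coefficient of each $s_i$ is positive by connectivity. Hence $\log\det(L+S)$ is convex in $y$ and at least $\frac1n\sum_iy_i$ minus a constant. Since $\alpha<n$, the function $\Psi$ is strictly concave and tends to $-\infty$ at infinity. Finally, $GSG\preceq G$ gives $\alpha(M^2)_{ii}\le\alpha M_{ii}<1$. ∎

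### 3.3 Links between the overlap and other graph quantities

In this subsection, $W$ is *vertex-transitive*: the permutations that preserve $W$ act transitively on the workers. Theorem 6 will show that $R_i\approx1/(1-\nu)$ in this case.

By uniqueness, all $s_i$ equal one number $s$. Let $\mu_L$ be the eigenvalue distribution of $L$, and set

$$g(c)=\int\frac{d\mu_L(x)}{x+c},\qquad g_2(c)=\int\frac{d\mu_L(x)}{(x+c)^2},\qquad N=\frac1{M_{ii}}=\frac1{sg(s)}.$$

Then

$$\alpha sg(s)=1-s/\eta,\qquad\nu=\alpha s^2g_2(s).\tag{4}$$

In particular, $N\ge\alpha$. Jensen's inequality gives $g(s)\ge1/(1+s)$, so $s\le2/\alpha$ when $\alpha\ge2$.

With $\gamma=1/(1+s)$, we have $M=(1-\gamma)(I-\gamma W)^{-1}$. Vogels et al. define their effective number of neighbors $n_W(\gamma)$ from the matrix $(1-\gamma)W^2(I-\gamma W^2)^{-1}$. Comparing eigenvalues gives $N\le n_W(\gamma)\le6N$ when $W\succeq I/2$.

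#### 3.3.1 Upper and lower bounds

The zero eigenvalue of $L$ gives $\nu\ge\alpha/n$, which is the aspect ratio of centralized least squares. Sparse communication adds at most about one half.

> **Theorem 3.** *Let $W$ be vertex-transitive, and suppose that the edges of weight at least $w\in(0,1]$ connect the graph. Then, for every learning rate,*
> $$\nu\le\frac12+\frac1{w\sqrt\alpha}+\frac\alpha n.$$

The ring attains the constant $1/2$ by Proposition 5. Some dependence on $w$ is needed: for cliques of exactly $\alpha$ workers joined by edges of weight $w\to0$, Equation (4) gives $s\asymp\sqrt w$ and $\nu\to1$.

The proof shows that doubling the radius of a neighborhood nearly doubles its volume, or more. It rests on the following lemma.

**Lemma 4.** *In the setting of Theorem 3, let $B(i)$ be sets of $V$ workers each. Suppose that the relation $j\in B(i)$ is reflexive, symmetric, and invariant under the symmetries of $W$. Let $D=\max\{|B(i)\setminus B(i')|:W_{ii'}\ge w\}$. Then, for every nonempty set $F$, the union $B(F)=\bigcup_{i\in F}B(i)$ satisfies*

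$$|B(F)|\ge\min\{n,\ |F|+V-D\}.$$

*Proof.* Consider the nonempty sets $F$ with $|B(F)|<n$. We may assume that there is one. Let $\kappa$ be the minimum of $|B(F)|-|F|$ over these sets. The minimizers are called *fragments*, and the smallest fragments are called *atoms*.

We use two facts about finite graphs (Godsil and Royle, 2001, Section 3.4). If $F$ is a fragment, so is the complement of $B(F)$. An atom that meets a fragment is contained in it. Both are immediate if the graph defined by $B$ is disconnected, because the fragments are then unions of components.

By transitivity, the atoms therefore partition the workers into sets of equal size, and $B(H)$ is a union of atoms for every atom $H$. If $i\in H$, then $B(i)$ is contained in $B(H)$ and omits exactly $|H|+\kappa-V$ of its points. Thus $B(i)$ contains at least $V-\kappa$ points of each atom inside $B(H)$, and no point of any other atom.

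Suppose that $V-\kappa>D$. Then $B(i)$ and $B(i')$ meet the same atoms whenever $W_{ii'}\ge w$. By connectivity, all the sets $B(i)$ meet the same atoms. Since $i\in B(i)$, they meet every atom, which contradicts $|B(H)|<n$. Hence $\kappa\ge V-D$. ∎

*Proof of Theorem 3.* The bound exceeds one if $\alpha<2$, so assume $\alpha\ge2$.

**1 - Neighborhoods as balls.** Let $h_{ij}=G_{ij}/g(s)$. This is the probability that a $W$-random walk from $i$, which survives each step with probability $\gamma$, ever visits $j$. It is symmetric, and the Markov property gives $h_{ik}\ge h_{ij}h_{jk}$. Moreover,

$$\sum_jh_{ij}=N,\qquad N_2:=\sum_jh_{ij}^2\le N,\qquad\nu=\alpha N_2/N^2.$$

For $u\in(0,1)$, let $B_u(i)=\{j:h_{ij}>u\}$, with $V(u)$ and $D(u)$ as in Lemma 4. Since $B_u(B_u(i))\subseteq B_{u^2}(i)$, the lemma yields

$$2V(u)\le V(u^2)+D(u)+(2V(u)-n)_+.$$

Multiplying by $2u$ and integrating gives

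$$2N_2\le N+\int_0^12uD(u)\,du+\int_0^12u\,(2V(u)-n)_+\,du.\tag{5}$$

**2 - Adjacent workers have similar balls.** Fix $i$. By transitivity, $D(u)\le w^{-1}\sum_{i'}W_{ii'}|B_u(i)\setminus B_u(i')|$. All rows $h_i$ have squared norm $N_2$, so

$$\int_0^12u\,|B_u(i)\setminus B_u(i')|\,du=\tfrac12\sum_j|h_{ij}^2-h_{i'j}^2|\le\sqrt{N_2}\,\|h_i-h_{i'}\|.$$

Also,

$$\sum_{i'}W_{ii'}\|h_i-h_{i'}\|^2=\frac{2(LG^2)_{ii}}{g(s)^2}\le\frac2{g(s)}=2sN.$$

By Cauchy–Schwarz, the first integral in (5) is at most $N\sqrt{2s}/w\le2N/(w\sqrt\alpha)$.

**3 - Finite size.** Since $V(u)\le\min(n,N/u)$, the second integral is at most

$$\int_0^{2N/n}2u\min(n,\,2N/u-n)\,du=2N^2/n.$$

Multiply (5) by $\alpha/(2N^2)$ and use $\alpha\le N$. ∎

#### 3.3.2 Dependence on the spectral dimension

We say that a sequence of vertex-transitive instances has *limiting spectrum* $\mu$, a fixed probability measure on $[0,2]$, if

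$$\alpha\to\infty\qquad\text{and}\qquad\alpha\sup_x\big|\mu_L([0,x])-\mu([0,x])\big|\to0.$$

For a $q$-dimensional torus with side $k$ and a fixed edge weight, the supremum is $O(1/k)$. The condition then holds when $1\ll\alpha\ll k$, and $\mu([0,x])$ is asymptotic to a constant times $x^{q/2}$.

**Proposition 5.** *Consider a sequence with limiting spectrum $\mu$.*

*(a) Suppose that $\mu([0,x])\sim c_0x^{d_s/2}$ as $x\to0$, with $c_0>0$ and $0<d_s<2$. If $\eta\gg\alpha^{-2/d_s}$, then $s/\eta\to0$ and $\nu\to1-d_s/2$. If $\eta\ll\alpha^{-2/d_s}$, then $\nu\to0$.*

*(b) Suppose that $\mu([0,x])=O(x)$, that is, the spectral dimension is at least two. Then $\nu\to0$ for any learning rates.*

*Proof.* Define $g^\mu$ and $g_2^\mu$ with $\mu$ in place of $\mu_L$. The function $x\mapsto c/(x+c)$ and its square are monotone with values in $[0,1]$. Replacing $\mu_L$ by $\mu$ therefore changes $\alpha cg(c)$ and $\alpha c^2g_2(c)$ by $o(1)$, uniformly in $c$. By (4),

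$$\nu=(1-s/\eta)\,\chi(s)+o(1),\qquad\chi(s)=sg_2^\mu(s)/g^\mu(s)\le1,$$

and $s\le2/\alpha\to0$.

(a) Let $p=d_s/2$. Integration by parts and dominated convergence give

$$g^\mu(s)\sim c_0\,\mathrm B(1+p,1-p)\,s^{p-1},\qquad g_2^\mu(s)\sim2c_0\,\mathrm B(1+p,2-p)\,s^{p-2},$$

where $\mathrm B$ is the beta function. Thus $\chi(s)\to1-p$. Equation (4) gives $s=O(\alpha^{-1/p})$, which proves the first claim. For the second, use $s\le\eta$ to get $\nu\le\alpha sg(s)=O(\alpha\eta^p)+o(1)$.

(b) Here $sg_2^\mu(s)=2s\int_0^\infty\mu([0,x])(x+s)^{-3}dx$ is bounded, so $\chi(s)\to0$ if $g^\mu(0)=\infty$. If $g^\mu(0)<\infty$, then $sg_2^\mu(s)\to0$ by dominated convergence, since $s/(x+s)^2\le1/x$. ∎

## 4 Analysis of the fixed point

### 4.1 Notation and definitions

We return to arbitrary connected graphs. The letter $C$ denotes universal constants.

Consider a real symmetric $p\times p$ matrix $X=X_0+\sum_\ell z_\ell X_\ell$, with independent standard normal $z_\ell$. Let $\Phi(B)=\sum_\ell X_\ell BX_\ell$, and let $v^2$ be the operator norm of the covariance matrix of the entries of $X$. The *free model* of $X$ is

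$$X^{\rm f}=X_0+U+U^*,\qquad U=\sum_\ell X_\ell\otimes l_\ell.$$

Here the $l_\ell$ are the creation operators on the full Fock space with vacuum $\omega$. They raise the tensor degree by one, and they satisfy $l_\ell^*l_{\ell'}=\delta_{\ell\ell'}$ and $l_\ell^*\omega=0$. In particular, $U^*BU=\Phi(B)$ for every matrix $B$. We write $\tau(\cdot)$ for the $p\times p$ matrix obtained by compressing an operator to $\mathbb C^p\otimes\omega$.

We use three known results. In the first two, we assume $\Phi(I)\preceq I$.

**(F1)** (Bandeira et al., 2024, Theorem 2.2.) With probability at least $1-e^{-t^2}$, the spectra of $X$ and $X^{\rm f}$ are within Hausdorff distance $C(v^{1/2}\log^{3/4}p+vt)$.

**(F2)** (Bandeira et al., 2023, Theorem 2.8.) For $y>0$,
$$\big\|\mathbb E(X-\mathrm iy)^{-1}-\tau\big((X^{\rm f}-\mathrm iy)^{-1}\big)\big\|\le v^2y^{-5}.$$

**(F3)** (Parmaksiz and van Handel, 2025, Theorem 1.2.) Let $x=\sum_\ell E_\ell\otimes(l_\ell+l_\ell^*)$ with rectangular matrices $E_\ell$, and let $B$ be self-adjoint. The bottom of the spectrum of $B+xx^*$ is

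$$\sup_{Z\succ0}\ \lambda_{\min}\Big(B-Z^{-1}+\sum_\ell E_\ell\Big(I+\sum_{\ell'}E_{\ell'}^*ZE_{\ell'}\Big)^{-1}E_\ell^*\Big).$$

The supremum can be restricted to those $Z$ for which the matrix in parentheses is a multiple of the identity.

### 4.2 General result

Let $K_{ij}=\alpha M_{ij}^2$. Then $K=S^{-1}\widetilde KS$, where $\widetilde K_{ij}=\alpha s_iG_{ij}^2s_j$ is nonnegative with largest row sum $\nu<1$. We can therefore define

$$\bar R=(I-K)^{-1}\mathbf 1,\qquad\bar r=\sup_c\ \min_i\left\{\frac1{1/\eta+\alpha[(L+\operatorname{diag}c)^{-1}]_{ii}}-c_i\right\}.\tag{6}$$

The supremum is over $c\in\mathbb R^n$ with $L+\operatorname{diag}c\succ0$.

> **Theorem 6.** *Let $\delta=1-\nu$, $s_{\max}=\max_is_i$ and $\varepsilon=(\log^3(nmd)/d)^{1/8}$. There is a universal constant $C$ such that, if $\varepsilon\le\delta^2/C$, the following hold with probability at least $1-1/(nd)$ over the features.*
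>
> *(i) For every worker, $|R_i-\bar R_i|\le C\delta^{-6}\varepsilon\,s_{\max}/s_i$.*
>
> *(ii) The rate satisfies $|r/\bar r-1|\le C\delta^{-4}\varepsilon^2$.*
>
> *(iii) The training loss satisfies $\frac1{nm}\sum_{i,k}\mathbb E_\xi(a_{ik}^\top x^\star_{\eta,i}-b_{ik})^2\le C\delta^{-4}(s_{\max}/\eta)^2\sigma^2$.*

The loss formula reads $\bar R_i=1+\alpha\sum_jM_{ij}^2\bar R_j$. Each worker inherits its neighbors' prediction errors, with squared neighborhood weights. On vertex-transitive graphs, $\bar R_i=1/(1-\nu)$ and $s_{\max}/s_i=1$.

Applying (F1) at the scale of $Q$ would give additive errors much larger than $r$. The main step is to rescale the problem by the self-consistent neighborhoods, after which the free model factorizes and has a gap that depends only on $\nu$.

*Proof.*

**1 - Rescaling.** Let $\Lambda=G^{1/2}\oplus S^{1/2}$, acting on $\mathbb R^{nd}\oplus\mathbb R^{nm}$, and set

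$$Y=\Lambda\begin{pmatrix}L&A\\A^\top&-I/\eta\end{pmatrix}\Lambda.$$

Block inversion gives

$$\Lambda Y^{-1}\Lambda=\begin{pmatrix}Q^{-1}&\eta Q^{-1}A\\\eta A^\top Q^{-1}&\eta(\eta A^\top Q^{-1}A-I)\end{pmatrix}.\tag{7}$$

Write $u_i=G^{1/2}e_i$, and define

$$P_i=\tfrac{s_i}m(u_iu_i^\top\otimes I_d)\oplus0,\qquad\Omega=0\oplus S/s_{\max}.$$

Then $\operatorname{Tr}P_i=\alpha M_{ii}\le1$ and $\|\Omega\|=1$. By (2) and (7),

$$R_i-1=\frac{s_{\max}}{s_i}\operatorname{Tr}\big[P_iY^{-1}\Omega Y^{-1}\big].\tag{8}$$

The upper right block of $Y$ has independent columns $\sqrt{s_j/m}\;u_j\otimes a_{jk}$. The coefficient matrices of $Y$ are thus orthogonal in the Frobenius inner product, with squared norms $2M_{jj}/m\le2/d$. Hence $v^2\le2/d$.

For $B\in\mathbb R^{n\times n}$ and $y\in\mathbb R^n$, the map $\Phi$ of $Y$ is

$$\Phi(B\oplus\operatorname{diag}y)=G^{1/2}S\operatorname{diag}(y)G^{1/2}\ \oplus\ \operatorname{diag}\big(\alpha s_j\,u_j^\top Bu_j\big)_j.\tag{9}$$

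Since $G^{1/2}SG^{1/2}\preceq I$ and $\alpha M_{jj}\le1$, it follows that

$$\Phi(0\oplus I)\preceq I\oplus0,\qquad\Phi(I\oplus0)\preceq0\oplus I,\qquad\Phi^2(0\oplus\operatorname{diag}y)=0\oplus\operatorname{diag}(\widetilde Ky).$$

The map $\Phi$ preserves the semidefinite order, so

$$\Phi^{2k+1}(I)\preceq\nu^kI\qquad\text{for all }k\ge0.\tag{10}$$

**2 - Factorizing the free model.** Let $J=I\oplus(-I)$. By (9), the definition of $G$ and Equation (3) say exactly that $\mathbb EY=J+\Phi(J)$. With $T=JU$, this gives

$$Y^{\rm f}=J+U+U^*+U^*JU=(I+T)^*J(I+T).$$

For block-diagonal $B$, we have $(T^*)^kBT^k=\Phi^k(B)$. By (10), both $\|T^{2k+1}\|$ and $\|T^{2k+2}\|$ are at most $\nu^{k/2}$. Therefore $\sum_{k\ge0}\|T^k\|\le5/\delta$, and

$$\|(Y^{\rm f})^{-1}\|\le\Gamma/2,\qquad\Gamma:=50/\delta^2.$$

Because $T^*$ vanishes on vectors $y\otimes\omega$,

$$(Y^{\rm f})^{-1}(y\otimes\omega)=\sum_{k\ge0}(-T)^k(Jy\otimes\omega).$$

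The terms have different tensor degrees, so

$$\tau\big((Y^{\rm f})^{-1}\big)=J,\qquad\tau\big((Y^{\rm f})^{-1}\Omega(Y^{\rm f})^{-1}\big)=\sum_{k\ge0}\Phi^k(\Omega).\tag{11}$$

By (9), $\operatorname{Tr}[P_i\Phi^{2k}(\Omega)]=0$ and $\operatorname{Tr}[P_i\Phi^{2k+1}(\Omega)]=(\widetilde K^{k+1}s)_i/s_{\max}$. The free counterpart of the right side of (8) is thus

$$\sum_{k\ge1}(\widetilde K^ks)_i/s_i=\sum_{k\ge1}(K^k\mathbf 1)_i=\bar R_i-1.\tag{12}$$

**3 - The free rate.** Let $Q^{\rm f}=L+\eta A^{\rm f}(A^{\rm f})^*$, where $A^{\rm f}$ is obtained from $A$ by replacing each Gaussian $z_\ell$ with $l_\ell+l_\ell^*$. For this operator, the matrix in (F3) is

$$L-Z^{-1}+\operatorname{diag}\Big(\frac1{1/\eta+\operatorname{Tr}(Z_{ii})/m}\Big)_i,$$

where $Z_{ii}$ is the $i$th diagonal $d\times d$ block of $Z$. It can be a multiple of the identity only if $Z^{-1}=L+\operatorname{diag}c$ for some $c\in\mathbb R^n$. The bottom of the spectrum of $Q^{\rm f}$ is therefore $\bar r$.

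Equation (7) also holds for the free model. Hence $Q^{\rm f}$ is invertible, and (11) gives $\tau((Q^{\rm f})^{-1})=G$. In particular,

$$0<\bar r\le1/\|G\|.\tag{13}$$

**4 - Comparing spectra.** Let $\widehat G=G\oplus0$ and $Y_t=Y-t\widehat G$. By Schur complements, $Y_t$ is invertible exactly when $Q-t$ is, and likewise for the free model.

Apply (F1) at the points $t=0,\bar r/d,\dots,\bar r$. By (13), $Y_t$ and $Y_t^{\rm f}$ move by at most $1/d$ between consecutive points. With probability at least $1-1/(2nd)$, their spectra are therefore within $C\varepsilon^2$ of each other for all $t\in[0,\bar r]$. We work on this event.

Taking $t=0$ gives $\|Y^{-1}\|\le\Gamma$. The vector of training residuals is $(\eta A^\top Q^{-1}A-I)\xi$. By (7), its norm is at most $\Gamma(s_{\max}/\eta)\|\xi\|$, which proves (iii).

For $t<r$ in $[0,\bar r]$, the Woodbury identity and (7) give

$$Y_t^{-1}=Y^{-1}+tY^{-1}\widehat G^{1/2}\big(I-t(Q^{-1}\oplus0)\big)^{-1}\widehat G^{1/2}Y^{-1}.$$

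Thus $\|Y_t^{-1}\|\le2\Gamma^2/(1-t/r)$. In the same way, $\|(Y_t^{\rm f})^{-1}\|\le2\Gamma^2/(1-t/\bar r)$ for $0\le t<\bar r$.

At $t=\min(r,\bar r)$, one of the two operators is singular, so the other has spectrum within $C\varepsilon^2$ of zero. Hence

$$1-\frac{\min(r,\bar r)}{\max(r,\bar r)}\le C\Gamma^2\varepsilon^2,$$

which proves (ii).

**5 - Comparing losses.** For $t\in\{0,\varepsilon\}$, let

$$\varphi_i(t)=\operatorname{Tr}\big[P_i(Y-t\Omega-\mathrm i\varepsilon)^{-1}\big],$$

and let $\varphi_i^{\rm f}(t)$ be its free counterpart. By (F2), $|\mathbb E\varphi_i(t)-\varphi_i^{\rm f}(t)|\le2/(d\varepsilon^5)\le C\varepsilon^3$.

As a function of the features, $\varphi_i(t)$ is Lipschitz with constant $\sqrt{2/d}\,\varepsilon^{-2}$. By Gaussian concentration and a union bound, with probability at least $1-1/(2nd)$,

$$|\varphi_i(t)-\varphi_i^{\rm f}(t)|\le C\varepsilon^2\qquad\text{for all $i$ and both values of $t$.}\tag{14}$$

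The resolvent identity gives

$$\frac{\varphi_i(\varepsilon)-\varphi_i(0)}\varepsilon=\operatorname{Tr}\big[P_i(Y-\varepsilon\Omega-\mathrm i\varepsilon)^{-1}\,\Omega\,(Y-\mathrm i\varepsilon)^{-1}\big].$$

Since $\|Y^{-1}\|\le\Gamma$ and $\varepsilon\Gamma\le1/4$, both resolvents are within $4\Gamma^2\varepsilon$ of $Y^{-1}$. The difference quotient is therefore within $C\Gamma^3\varepsilon$ of the trace in (8). The same estimate holds for the free model, and by (14) the two difference quotients are within $C\varepsilon$ of each other. Together with (12), this proves (i). ∎

### 4.3 Main corollaries

We now consider sequences of vertex-transitive instances with $\log^3(nmd)=o(d)$. This allows networks much larger than any power of $d$. All limits are in probability, and uniform over the workers.

#### 4.3.1 Test loss: the price of a large learning rate

Theorem 3 and Proposition 5 keep $\nu$ away from one, so the errors in Theorem 6 vanish. We obtain the following.

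> **Corollary 7 (Final result).**
>
> *(a) If the edges of weight at least $w$ connect the graph and $w^{-2}\ll\alpha\ll n$, then $R_i\le2+o(1)$ for any learning rates.*
>
> *(b) Under the assumption of Proposition 5(a), with $d_s<2$,*
> $$R_i\to\begin{cases}2/d_s&\text{if }\eta\gg\alpha^{-2/d_s},\\1&\text{if }\eta\ll\alpha^{-2/d_s}.\end{cases}$$
> *In the first case, the training loss is $o(\sigma^2)$.*
>
> *(c) Under the assumption of Proposition 5(b), $R_i\to1$ for any learning rates.*

The ring has $d_s=1$, so it attains the bound in (a). Throughout the stable range $\alpha^{-2}\ll\eta\le1/(18\alpha)$, its test loss is asymptotically twice the Bayes loss. Within this range, neither adding workers nor lowering the learning rate helps.

#### 4.3.2 Convergence rate: reaching the fixed point

**Corollary 8.** *On a vertex-transitive graph,*

$$\bar r=\sup_{c>0}\Big\{\frac1{1/\eta+\alpha g(c)}-c\Big\},\qquad s\,\frac{1-\sqrt\nu}{1+\sqrt\nu}\le\bar r\le s.$$

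*For tori with fixed edge weight $w$, side $k\gg\alpha\gg1$ and $\eta\asymp1/\alpha$, the asymptotics are:*

| Graph | Rate $r$ | Loss ratio $R_i$ |
|---|---|---|
| Ring | $w/\alpha^2$ | $2$ |
| Two-dimensional torus | $4\pi w/(\alpha\log\alpha)$ | $1$ |
| Torus of dimension at least three | $1/(1/\eta+\alpha g^\mu(0))$ | $1$ |

*The first row holds whenever $\eta\gg\alpha^{-2}$.*

*Proof.* The quantity $1/[(L+\operatorname{diag}c)^{-1}]_{ii}=\min_{y:\,y_i=1}y^\top(L+\operatorname{diag}c)y$ is concave in $c$. So is the objective in (6). Averaging over the symmetries of $W$ therefore reduces the supremum to constant $c$.

The upper bound is (13). For $u\in(0,1)$, we have $g(us)\le g(s)+\frac{1-u}u\,sg_2(s)$. Choosing $c=us$ with $u=\sqrt\nu/(1+\sqrt\nu)$ and using (4) gives the lower bound.

In dimension at least two, $\nu\to0$, so $r\sim s$. The last two rows then follow from $s/\eta+\alpha sg^\mu(s)\to1$. Here $g^\mu(s)\sim\log(1/s)/(4\pi w)$ in dimension two, and $g^\mu(0)<\infty$ in higher dimensions.

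For the ring, $g(c)\ge g^\mu(c)=(c^2+4wc)^{-1/2}$, because wrapping the line increases return probabilities. Hence

$$\bar r\le\sup_{c>0}\big\{2\sqrt{wc}/\alpha-(1-1/\alpha)c\big\}\sim w/\alpha^2.$$

At $c=w/\alpha^2$, we have $\alpha cg(c)\to1/2$ and $c/\eta\to0$, which gives the matching lower bound. ∎

In the second row, $s/\eta\to0$. By Theorem 6(iii), the workers on a two-dimensional torus thus fit their label noise almost exactly and still approach the Bayes loss.

#### 4.3.3 Comparison with existing work

**Bias of the fixed point.** The bound of Vogels et al. (2023) is proportional to the condition number of the local objectives, which is infinite when $m<d$. Theorem 6 gives the leading-order test loss in this regime.

**Rate.** When only the average objective is strongly convex, the classical lower bound on $r$ is at most of the order of the spectral gap (Shi et al., 2015). On a ring, this is $O(n^{-2})$. For $\eta\gg\alpha^{-2}$, the true rate is $(1+o(1))\,w(m/d)^2$, which depends on neither $n$ nor $\eta$.

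**Proportional asymptotics.** Corollary 7 concerns $d/m\to\infty$ on growing graphs, and it includes one sample per worker. This lies outside the proportional regime of Schnoor et al. (2026).

## 5 Conclusion

With finite local datasets and large learning rates, gossip pools about $d$ samples per neighborhood. The overlap of these neighborhoods determines the test loss. Overfitting is harmless from spectral dimension two onward, and on sparse symmetric graphs it costs at most the factor two that the ring pays.

Our proofs cover isotropic Gaussian features, and the error exponents are not optimized. On irregular graphs, the error in the test loss also carries the factor $s_{\max}/s_i$. Some limit on $n$ is necessary for the rate, because a sufficiently long ring contains arbitrarily long stretches of uninformative data. It remains open whether the average test loss needs such a limit, and whether the factor two persists for other losses.
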